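# ON THE CONVERGENCE OF A SEQUENTIAL PENALTY FUNCTION METHOD WHEN THE CONSTRAINTS ARE DEGENERATE OR INCONSISTENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould's sequential penalty function method is known to converge two-step superlinearly to feasible points at which the constraint gradients are independent and second-order sufficiency holds. We show that the unaltered method needs neither independence nor feasibility. For sufficiently smooth problems, it is enough that one limit point locally minimizes the constraint violation, satisfies a second-order condition for the problem of least violation, and has a localization property. Localization is automatic for analytic problems, and also when the minimizers of the violation form a nondegenerate manifold. For suitably decreasing penalty parameters, each outer iteration ultimately costs at most two evaluations, and the rate can be two-step quadratic. Without the second-order condition the rate may be only linear.

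**Key words.** constrained optimization, quadratic penalty function, degenerate constraints, least constraint violation, superlinear convergence

**AMS(MOS) subject classifications.** 65K05, 90C30

## 1. Introduction

This paper studies the problem

$$\text{minimize } f(x)\ \ (x\in R^n)\quad\text{subject to}\quad c_i(x)=0,\ \ i=1,\dots,t,\tag{1.1}$$

with twice continuously differentiable data. For a fixed vector $u\in R^t$, the problem is attacked by approximately minimizing

$$\Phi(x,\mu)=F(x)+\Psi(x)/\mu,\qquad F=f+u^Tc,\qquad \Psi=\tfrac12\|c\|^2,\tag{1.2}$$

for parameters $\mu_k$ that decrease to zero.

Gould [13] gave an algorithm of this kind whose iterates converge two-step superlinearly, a *step* being one evaluation of the functions and their first two derivatives. His main result [13, Thm. 5.14] assumes bounded iterates, bounded third derivatives, at least linear decrease of $\mu_k$, and $\mu_k^2/\mu_{k+1}\to0$. It also assumes that every limit point has independent constraint gradients, and hence is feasible, and satisfies the second-order sufficiency condition.

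Later work improved the rate under the same regularity, by higher-order extrapolation [10] and by primal-dual iterations, which converge superlinearly [2] or quadratically [3] in one step. Good behaviour of the quadratic penalty on rank-deficient problems was observed numerically in [2].

Stabilized SQP methods converge quadratically with no constraint qualification [18], [15]. They require feasibility, and their dual iterates must come close to a suitable (noncritical) multiplier. This is a real restriction, because Newton-type iterations are often attracted to critical multipliers [14, Chap. 7].

For inconsistent constraints, fast local convergence is proved in [8], [7], [4] under second-order conditions that make the limit an *isolated* stationary point of the violation. The objective then plays no part in determining the limit. When the violation has many minimizers, the natural goal is the problem of least violation,

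$$\text{minimize } F(x)\quad\text{over the minimizers of }\Psi.\tag{1.3}$$

This coincides with (1.1) when the constraints are consistent; otherwise one would normally take $u=0$. Penalization is a classical way of making such a selection [5]. Convergence results for (1.3) are available for convex problems [9] and for Gauss–Newton methods in rank-deficient least squares [11]. We know of no superlinear result for nonconvex, inconsistent problems in which $\Psi$ has nonisolated minimizers.

We prove that Gould's algorithm, exactly as it stands, converges two-step superlinearly to a local solution $x^*$ of (1.3). We assume Lipschitz second derivatives, and one more Lipschitz derivative of $c(x^*)^Tc$. We also assume a second-order condition (A.3) and a localization property (A.4), both at a single limit point. The localization holds automatically in three situations:

- the data are analytic;
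- the minimizers of $\Psi$ form a nondegenerate manifold;
- $x^*$ is feasible and the multiplier estimates are bounded.

No assumption is made on the rank of the Jacobian or on $c(x^*)$. At a feasible point, (A.3) is second-order sufficiency at the multiplier nearest to $u$, so for analytic problems no hypothesis on the dual iterates is needed. The ratio $\mu_k^2/\mu_{k+1}$ need only be small, which permits two-step quadratic convergence. The rates are Q-rates if $\nabla F(x^*)\ne0$, and R-rates otherwise.

Notation and the algorithm occupy §§ 2 and 3. In § 4 we state the assumptions and locate the iterates. The convergence theorem and a converse are proved in § 5, and § 6 contains examples and limitations.

## 2. Notation

Norms are Euclidean. We write $g$ and $G$ for the gradient and Hessian of $f$, $a_i$ and $G_i$ for those of $c_i$, and $A$ for the Jacobian of $c$. We put

$$\bar g(x,\lambda)=g(x)+A(x)^T\lambda,\qquad \bar G(x,\lambda)=G(x)+\sum_i\lambda_iG_i(x).$$

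With $\lambda=u+c(x)/\mu$, the $x$-derivatives of the penalty function are

$$\nabla\Phi(x,\mu)=\bar g(x,\lambda),\qquad \Gamma(x,\mu):=\nabla^2\Phi(x,\mu)=\bar G(x,\lambda)+A(x)^TA(x)/\mu .$$

The point that ends the $k$th inner iteration is $x_k$, and

$$\lambda_k=u+c(x_k)/\mu_k,\qquad \theta_k=\mu_{k+1}/\mu_k,\qquad \eta_k=\mu_k^2/\mu_{k+1}.$$

For a symmetric trilinear form $T$, we write $T[p]$ for the matrix and $T[p,q]$ for the vector obtained by fixing one or two arguments. Following [13], we call a rate of convergence of $\{x_k\}$ *two-step* if $x_{k+1}$ is ultimately obtained from $x_k$ in at most two steps.

## 3. Algorithm

The method is that of [13, § 3], run without a stopping rule.

**Step 0.** Choose a starting point and positive constants $\gamma,\tau,\varepsilon,\mu_0,\beta_1,\beta_2$ with $\beta_1<\frac12$ and $\beta_1<\beta_2<1$. Set $k=0$.

**Step 1 [Inner iteration].** Put $\mu=\mu_k$. If the current point $x$ satisfies

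$$\|\nabla\Phi(x,\mu)\|\le\gamma\mu,\tag{3.1}$$

set $x_k=x$ and go to Step 2. Otherwise choose $p\neq0$ and $\alpha>0$ with

$$-\nabla\Phi(x,\mu)^Tp\ge\varepsilon\mu\|\nabla\Phi(x,\mu)\|\,\|p\|,\tag{3.2}$$

$$\Phi(x+\alpha p,\mu)\le\Phi(x,\mu)+\beta_1\alpha\nabla\Phi(x,\mu)^Tp,\tag{3.3}$$

$$\nabla\Phi(x+\alpha p,\mu)^Tp\ge\beta_2\nabla\Phi(x,\mu)^Tp,\tag{3.4}$$

replace $x$ by $x+\alpha p$, and repeat. The Newton direction is used whenever $\Gamma(x,\mu)$ is positive definite and that direction satisfies (3.2). In that case $\alpha=1$ is used whenever it is acceptable.

**Step 2.** Choose $\mu_{k+1}\in(0,\mu_k)$.

**Step 3 [Alternative starting point].** If $\Gamma(x_k,\mu_k)$ is positive definite, solve

$$\Gamma(x_k,\mu_k)p_k=-\nabla\Phi(x_k,\mu_k)-(1-\theta_k)\nabla\Psi(x_k)/\mu_k\tag{3.5}$$

and set $x_k^a=x_k+p_k$. Otherwise set $x_k^a=x_k$. Start the next inner iteration from $x_k^a$ if

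$$\|\nabla\Phi(x_k^a,\mu_{k+1})\|\le\max\{\tau,\|\nabla\Phi(x_k,\mu_{k+1})\|\},\tag{3.6}$$

and from $x_k$ if not. Increase $k$ by one and go to Step 1.

In [13], the step $p_k$ is defined by

$$\begin{bmatrix}\bar G(x_k,\lambda_k)&A(x_k)^T\\A(x_k)&-\mu_kI\end{bmatrix}\begin{bmatrix}p_k\\r_k\end{bmatrix}=-\begin{bmatrix}\bar g(x_k,\lambda_k)\\c(x_k)-\mu_{k+1}(\lambda_k-u)\end{bmatrix},$$

and the matrix is required to be nonsingular with exactly $t$ negative eigenvalues. The Schur complement of $-\mu_kI$ is $\Gamma(x_k,\mu_k)$, so this requirement is equivalent to positive definiteness of $\Gamma$, whatever the rank of $A$. Eliminating $r_k$ gives (3.5). The two descriptions therefore generate the same points. The interpretation of such a step as an extrapolation along the path of minimizers is due to [6].

## 4. General assumptions and consequences

*Assumption 1* (A.1). Every inner iteration terminates, $\mu_k\to0$, and $x^*$ is a limit point of $\{x_k\}$.

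*Remark.* If $\mu_k\to0$, the rest follows from the boundedness assumption in [13, § 4]. By (3.1), $\nabla\Psi(x_k)=O(\mu_k)$ along any subsequence converging to $x^*$. Hence $\nabla\Psi(x^*)=0$.

*Assumption 2* (A.2). Near $x^*$, the matrices $G$ and $G_i$ are Lipschitz continuous, and the function $x\mapsto c(x^*)^Tc(x)$ has Lipschitz continuous third derivatives.

The second requirement is void if $x^*$ is feasible. **In all proofs we place the origin at $x^*$.** Define

$$g_0=\nabla F(x^*),\qquad Q=\nabla^2F(x^*),\qquad P=\nabla^2\Psi(x^*).$$

With all derivatives taken at $x^*$, define the symmetric trilinear form

$$T[p,q,r]=\sum_i\big\{(a_i^Tp)\,q^TG_ir+(a_i^Tq)\,p^TG_ir+(a_i^Tr)\,p^TG_iq\big\}+\nabla^3\big(c(x^*)^Tc\big)[p,q,r].\tag{4.1}$$

We expand each of the three terms of

$$\nabla^2\Psi=A^TA+\sum_i(c_i-c_i(x^*))G_i+\sum_ic_i(x^*)G_i$$

using (A.2), and then integrate. This gives

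$$\nabla^2\Psi(x)=P+T[x]+O(\|x\|^2),\qquad \nabla\Psi(x)=Px+\tfrac12T[x,x]+O(\|x\|^3).\tag{4.2}$$

Moreover,

$$\nabla^2F(x)=Q+O(\|x\|),\qquad \nabla F(x)=g_0+Qx+O(\|x\|^2),\tag{4.3}$$

and both Hessians are Lipschitz continuous near the origin.

Let $\mathcal N$ and $\mathcal R$ be the null space and range of $P$. Subscripts $N$ and $R$ denote the orthogonal projections onto them.

*Assumption 3* (A.3). The point $x^*$ is a local minimizer of $\Psi$, not necessarily a strict one. There is a vector $w$ such that $g_0+Pw=0$ and $Q+T[w]$ is positive definite on $\mathcal N$.

**LEMMA 4.1.** *Suppose that* (A.1)–(A.3) *hold. Then we have the following.*

(i) *$P$ is positive semidefinite and $T$ vanishes on $\mathcal N\times\mathcal N\times\mathcal N$. Consequently*

$$\|T[p,p]_N\|=O(\|p\|\,\|p_R\|).\tag{4.4}$$

(ii) *There is a unique $v$ such that*

$$Pv=-g_0\quad\text{and}\quad b_0:=Qv+\tfrac12T[v,v]\in\mathcal R.\tag{4.5}$$

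*This vector is zero if and only if $g_0=0$. The matrix $B=Q+T[v]$ satisfies $p^TBp\ge\sigma\|p\|^2$ on $\mathcal N$ for some $\sigma>0$.*

(iii) *$x^*$ is a strict local minimizer of $F$ on the set $\{x:\Psi(x)=\Psi(x^*)\}$.*

*Proof.* (i) Semidefiniteness holds at any local minimizer. For $p\in\mathcal N$, (4.2) gives

$$0\le\Psi(sp)-\Psi(0)=\tfrac16s^3T[p,p,p]+O(s^4)$$

for small $s$ of either sign. So $T[p,p,p]=0$, and polarization shows that $T$ vanishes on $\mathcal N^3$. For $q\in\mathcal N$ and any $p$, we then have $T[p,p,q]=T[p_R,p,q]+T[p_N,p_R,q]$. This gives (4.4).

(ii) The solutions of $Pv=-g_0$ are $v=w+p$ with $p\in\mathcal N$. By (i), they all give the same restriction of $Q+T[v]$ to $\mathcal N$. Again by (i), the second condition in (4.5) reads

$$\big((Q+T[w])p\big)_N=-\big(Qw+\tfrac12T[w,w]\big)_N,$$

which has exactly one solution $p\in\mathcal N$. If $g_0=0$ then $v=0$ satisfies (4.5), and the converse is clear.

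(iii) From (4.2), (4.3) and (ii),

$$F(x)-F(0)+v^T\nabla\Psi(x)=\tfrac12x^TBx+O(\|x\|^3),\tag{4.6}$$

$$x^TBx\ge\sigma\|x\|^2-O(\|x\|\,\|x_R\|).\tag{4.7}$$

A nearby point with $\Psi(x)=\Psi(0)$ is also a local minimizer of $\Psi$. Thus $\nabla\Psi(x)=0$, and $x_R=O(\|x\|^2)$ by (4.2). Now (4.6) and (4.7) give $F(x)-F(0)\ge\frac14\sigma\|x\|^2$ for small $x$. □

At a feasible point, (A.3) takes a familiar form.

**LEMMA 4.2.** *Suppose that* (A.1) *and* (A.2) *hold and that $c(x^*)=0$. Let $\Lambda=\{\lambda:\bar g(x^*,\lambda)=0\}$. Then* (A.3) *holds if and only if $\Lambda$ is nonempty and $\bar G(x^*,\hat\lambda)$ is positive definite on the null space of $A(x^*)$, where $\hat\lambda$ is the point of $\Lambda$ nearest to $u$. In that case $\hat\lambda=u+A(x^*)v$.*

*Proof.* Write $A=A(x^*)$. A feasible point minimizes $\Psi$. Here $P=A^TA$, so $\mathcal N$ is the null space of $A$.

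We have $g_0+Pw=\bar g(x^*,u+Aw)$, and this vanishes for some $w$ exactly when $\Lambda\neq\emptyset$. The vector $Aw$ is orthogonal to the null space of $A^T$, which is parallel to $\Lambda$. Hence $u+Aw=\hat\lambda$. For $p\in\mathcal N$, (4.1) gives $p^T(Q+T[w])p=p^T\bar G(x^*,u+Aw)p$. □

Without independent constraint gradients, $\Phi$ may have stationary points near $x^*$ that are unrelated to the path we wish to follow. The next assumption deals with this.

*Assumption 4* (A.4). At least one of the following holds.

(a) The gradient $\nabla\Psi$ vanishes on a $C^1$ manifold $\mathcal M$ through $x^*$ whose dimension is that of $\mathcal N$ (the Morse–Bott condition).

(b) The functions $f$ and $c$ are real analytic near $x^*$.

(c) $c(x^*)=0$, and $\{\lambda_k\}$ is bounded along a subsequence on which $x_k\to x^*$.

(d) $\liminf_k\|x_k-x^*\|^2/\mu_k=0$.

*Remark.* In case (a), if $\mathcal M$ is $C^2$, the conditions on $w$ in (A.3) are the usual first- and second-order sufficiency conditions for minimizing $F$ on $\mathcal M$. Indeed, the tangent space at $x^*$ is $\mathcal N$. A curve $z(s)$ in $\mathcal M$ with $z(0)=x^*$ and $z'(0)=p$ satisfies $Pz''(0)+T[p,p]=0$, and so $(F\circ z)''(0)=p^T(Q+T[w])p$.

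For case (b) we use the curve selection lemma [16]: *if a point lies in the closure of a semianalytic set, there is a real analytic curve that passes through the point at $s=0$ and lies in the set for all small $s>0$.* Analyticity was used to control penalty iterates, for a different purpose, in [1].

**THEOREM 4.3.** *Under* (A.1)–(A.3), *each of* (a), (b) *and* (c) *implies* (d).

*Proof.* Let $(x,\mu)\to(0,0)$ through pairs satisfying (3.1). Since $\nabla\Psi=\mu(\nabla\Phi-\nabla F)$, equations (4.2) and (4.5) give

$$\nabla\Psi(x)=\mu Pv+o(\mu),\qquad x_R=O(\mu+\|x\|^2).\tag{4.8}$$

Hence, by (4.7),

$$x^TBx\ge\sigma\|x\|^2-O(\mu\|x\|+\|x\|^3).\tag{4.9}$$

*Case* (a). At each $z\in\mathcal M$, the matrix $\nabla^2\Psi(z)$ annihilates the tangent space of $\mathcal M$. The tangent space at the origin is therefore $\mathcal N$. Locally, $\mathcal M$ is the graph of a $C^1$ map $h:\mathcal N\to\mathcal R$ with $h(0)=0$ and $h'(0)=0$. Put

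$$p=x_N,\qquad z=p+h(p),\qquad q=p+h'(p)p.$$

Then $\nabla^2\Psi(z)q=0$, and both $z$ and $q$ equal $p+o(\|p\|)$.

Since $x-z\in\mathcal R$ and $\nabla\Psi(x)=(P+o(1))(x-z)$, (4.8) gives $x-z=O(\mu)$. Thus $\nabla\Psi(x)=\nabla^2\Psi(z)(x-z)+O(\mu^2)$, and $q^T\nabla\Psi(x)=O(\mu^2\|p\|)$. Together with (3.1), this yields $q^T\nabla F(z)=O(\mu\|p\|)$. On the other hand,

$$q^T\nabla F(z)=q^T\big(\nabla F(z)+\nabla^2\Psi(z)v\big)=q^T\big(Bz+O(\|z\|^2)\big)\ge(\sigma-o(1))\|p\|^2 .$$

So $p=O(\mu)$, and therefore $x=O(\mu)$. This implies (d).

*Case* (b). Suppose that (d) fails. Then, for some $\rho>0$, the origin is in the closure of the semianalytic set

$$\{(x,\mu):\ \mu>0,\ \ \|\mu\nabla F(x)+\nabla\Psi(x)\|^2\le\gamma^2\mu^4,\ \ \|x\|^2\ge\rho\mu\}.$$

Let $(x(s),\mu(s))$ be a curve given by the curve selection lemma. For small $s>0$, we have $\mu'(s)>0$, and $x'(s)$ is bounded. Write $\Psi_0=\Psi-\Psi(0)$ and $\omega=v^TPv$, and define

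$$\phi(s)=F(x(s))-F(0)+\Psi_0(x(s))/\mu(s).$$

We shall bound $\phi$ from both sides.

As the origin is a local minimizer of $\Psi$, we have $\Psi_0(x-\mu v)\ge0$. A Taylor expansion about $x$ turns this into

$$\Psi_0(x)\ge\mu\,v^T\nabla\Psi(x)-\tfrac12\omega\mu^2+o(\mu^2).\tag{4.10}$$

By (4.8), it follows that $\Psi_0(x)\ge\frac12\omega\mu^2+o(\mu^2)$.

Integrating $\nabla\Psi^Tx'=O(\mu)$ along the curve gives $\Psi_0=O(s\mu)$, so $\phi(s)\to0$ as $s\to0$. Furthermore,

$$\phi'=\nabla\Phi^Tx'-\Psi_0\,\mu'/\mu^2\le O(\mu)-\big(\tfrac12\omega+o(1)\big)\mu'.$$

Since $\mu$ is increasing, the first term integrates to $O(s\mu)=o(\mu)$. Therefore

$$\phi\le-\tfrac12\omega\mu+o(\mu).$$

In the other direction, (4.10), (4.6) and (4.9) give

$$\phi\ge\tfrac12\sigma\|x\|^2-O(\|x\|^3)-\tfrac12\omega\mu+o(\mu).$$

The two bounds show that $\|x\|^2=o(\mu)$, which contradicts $\|x\|^2\ge\rho\mu$.

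*Case* (c). We work along the given subsequence, omit the index, and write $A=A(x^*)$, $\hat G=\bar G(x^*,\hat\lambda)$ and $\zeta=\lambda-\hat\lambda$. The vector $\zeta$ is bounded, and (3.1) reads

$$\hat Gx+A(x)^T\zeta=O(\mu+\|x\|^2).\tag{4.11}$$

In particular, $A^T\zeta=O(\mu+\|x\|)$. Taylor's theorem gives $A(x)x=2c(x)-Ax+O(\|x\|^3)$, and Lemma 4.2 gives $c(x)=\mu(\zeta+Av)$. Since $A^T\zeta\in\mathcal R$, we obtain from (4.8) that

$$\zeta^TA(x)x=2\mu\|\zeta\|^2+(A^T\zeta)^T(2\mu v-x_R)+O(\|x\|^3)\ge-O(\mu^2+\mu\|x\|+\|x\|^3).$$

Multiplying (4.11) by $x^T$ now gives $x^T\hat Gx\le O(\mu^2+\mu\|x\|+\|x\|^3)$. The quadratic forms of $\hat G$ and $B$ agree on $\mathcal N$, so (4.9) also holds for $\hat G$. Hence $x=O(\mu)$, and (d) follows. □

From now on, the constants in $O(\cdot)$ depend only on the problem, $u$, $x^*$, and $\gamma,\tau,\varepsilon,\beta_1,\beta_2$. In particular, they do not depend on $\{\mu_k\}$.

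The next result improves a bound of order $\sqrt\mu$ to one of order $\mu$. Its proof treats the $\mathcal R$- and $\mathcal N$-components separately, as in a Lyapunov–Schmidt reduction.

**THEOREM 4.4.** *Suppose that* (A.1)–(A.3) *hold. There are constants $\delta\in(0,1]$ and $\kappa\ge1$ with the following property. If $(x,\mu)$ satisfies* (3.1), *$\mu\le\delta$ and $\|x-x^*\|^2\le\delta\mu$, then*

$$x=x^*+\mu(v+\xi),\qquad\|\xi\|\le\kappa,\qquad\|\xi_R\|\le\kappa\mu.\tag{4.12}$$

*Proof.* Put $e=x-\mu v$. By (4.2), (4.3) and (4.5),

$$\mu\nabla\Phi(x,\mu)=Pe+\mu^2b_0+\mu Be+\tfrac12T[e,e]+O(\mu\|x\|^2+\|x\|^3).\tag{4.13}$$

The left-hand side is $O(\mu^2)$. The constants in the following estimates do not depend on $\delta$.

The $\mathcal R$-component of (4.13) gives

$$e_R=O(\mu^2+\|x\|^2)=O(\delta\mu).\tag{4.14}$$

For the $\mathcal N$-component we use (4.4), (4.14) and $\|x\|^3\le\delta\mu(\|e\|+\mu\|v\|)$. This gives $(Be)_N=O(\mu+\delta\|e\|)$. Since $\sigma\|e_N\|\le\|(Be)_N\|+O(\|e_R\|)$, we deduce that $\|e\|=O(\mu+\delta\|e\|)$.

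For a sufficiently small fixed $\delta$, it follows that $e=O(\mu)$. Then $x=O(\mu)$, and (4.14) gives $e_R=O(\mu^2)$. □

## 5. Convergence results

The analysis in [13] relies on a uniform bound for the inverse of the augmented matrix of § 3. No such bound exists if $A(x^*)$ is rank deficient, and $\lambda_k$ is unbounded if $x^*$ is infeasible. We work with $\Gamma$ instead, and show the following.

(i) A residual in $\mathcal R$ affects the solution of a system with matrix $\Gamma$ less, by a factor $\mu$, than a residual in $\mathcal N$ does.

(ii) The point $x^*+\mu_{k+1}v$ leaves a residual in (3.5) of order $\mu_k$ in $\mathcal R$, but only of order $\mu_k^2$ in $\mathcal N$.

(iii) At most one Newton step from $x_k^a$ then satisfies (3.1).

Let $x=\mu y$, where $y=v+\xi$ and $\|\xi\|\le\kappa$. For small $\mu$, equations (4.2), (4.3) and (4.5) give

$$\nabla\Psi(x)/\mu=Py+\tfrac12\mu T[y,y]+O(\mu^2),\tag{5.1}$$

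$$\nabla\Phi(x,\mu)=P\xi+\mu\big(Qy+\tfrac12T[y,y]\big)+O(\mu^2),\tag{5.2}$$

$$\Gamma(x,\mu)=P/\mu+Q+T[y]+O(\mu).\tag{5.3}$$

We also note the identities $Qy+\frac12T[y,y]=b_0+B\xi+\frac12T[\xi,\xi]$ and $Q+T[y]=B+T[\xi]$.

**LEMMA 5.1.** *Suppose that* (A.1)–(A.3) *hold. There is a $\delta_1>0$ such that the following hold whenever $x=x^*+\mu(v+\xi)$ with $\mu\le\delta_1$, $\|\xi\|\le\kappa$ and $\|\xi_R\|\le\delta_1$.*

(i) *The eigenvalues of $\Gamma=\Gamma(x,\mu)$ are at least $\sigma/4$ and are $O(1/\mu)$.*

(ii) *If $\Gamma p=b$, then $\|p\|=O(\mu\|b_R\|+\|b_N\|)$.*

*Proof.* By (5.3), the matrix $E=\Gamma-P/\mu$ is bounded, say by $C_0$. For $p\in\mathcal N$, Lemma 4.1(i) gives $T[\xi,p,p]=T[\xi_R,p,p]$. So $p^TEp\ge\frac12\sigma\|p\|^2$ on $\mathcal N$ if $\delta_1$ is small.

Choose $\sigma_P>0$ such that $p^TPp\ge\sigma_P\|p_R\|^2$ for all $p$. Then

$$p^T\Gamma p\ge(\sigma_P/\mu-C_0)\|p_R\|^2-2C_0\|p_R\|\|p_N\|+\tfrac12\sigma\|p_N\|^2\ge\tfrac14\sigma\|p\|^2$$

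for small $\mu$. The upper bound in (i) is immediate.

The two components of $\Gamma p=b$ give

$$\sigma_P\|p_R\|\le\mu(\|b_R\|+C_0\|p\|),\qquad\tfrac12\sigma\|p_N\|\le\|b_N\|+C_0\|p_R\|.$$

Thus $\|p\|=O(\mu\|b_R\|+\|b_N\|+\mu\|p\|)$, and (ii) follows for small $\delta_1$. □

**THEOREM 5.2.** *Suppose that* (A.1)–(A.3) *hold, that $\mu_k\le\min\{\delta,\delta_1/\kappa\}$, and that $\|x_k-x^*\|^2\le\delta\mu_k$. Then $x_k^a$ is computed from* (3.5), *and*

$$x_k^a=x^*+\mu_{k+1}v+O(\mu_k^2).\tag{5.4}$$

*Proof.* Write $\mu=\mu_k$ and $\theta=\theta_k$. Theorem 4.4 gives $x_k=\mu y$ with $y=v+\xi$, where $\xi$ satisfies (4.12). By Lemma 5.1, $\Gamma=\Gamma(x_k,\mu)$ is positive definite, so (3.5) is used.

The step that would lead exactly to $\mu_{k+1}v$ is $\hat p=\mu(\theta v-y)$. Its residual in (3.5) is

$$b:=\Gamma(\hat p-p_k)=\Gamma\hat p+\nabla\Phi(x_k,\mu)+(1-\theta)\nabla\Psi(x_k)/\mu .$$

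We substitute (5.1)–(5.3). The terms without a factor $\mu$ are

$$P(\theta v-y)+P\xi+(1-\theta)Py=(1-\theta)P\xi .$$

The coefficient of $\mu$ is

$$(Q+T[y])(\theta v-y)+Qy+\tfrac12(2-\theta)T[y,y]=\theta\big(Qv+T[y,v]-\tfrac12T[y,y]\big)=\theta\big(b_0-\tfrac12T[\xi,\xi]\big).$$

Hence

$$b=(1-\theta)P\xi+\theta\mu\big(b_0-\tfrac12T[\xi,\xi]\big)+O(\mu^2).$$

Since $\xi_R=O(\mu)$, we have $b_R=O(\mu)$. Both $P\xi$ and $b_0$ lie in $\mathcal R$, while $T[\xi,\xi]_N=O(\mu)$ by (4.4). So $b_N=O(\mu^2)$. Lemma 5.1(ii) now gives $\hat p-p_k=O(\mu^2)$, which is (5.4). □

The verification of (3.2)–(3.4) in the next proof follows [13, Thm. 5.8].

**THEOREM 5.3.** *Suppose that* (A.1)–(A.3) *hold. There are positive constants $\eta_*$ and $C$, independent of $\{\mu_k\}$, with the following property. If $\|x_k-x^*\|^2\le\delta\mu_k$ and $\eta_k\le\eta_*$, then the next inner iteration starts at $x_k^a$ and ends after at most one Newton step of unit length. Moreover,*

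$$\|x_{k+1}-x^*-\mu_{k+1}v\|\le C\mu_k^2\tag{5.5}$$

*and $\|x_{k+1}-x^*\|^2\le\delta\mu_{k+1}$.*

*Proof.* Write $\nu=\mu_{k+1}$ and $\eta=\eta_k$, so that $\mu_k^2=\nu\eta$ and $\nu<\mu_k<\eta$. We reduce $\eta_*$ finitely many times in what follows.

By Theorem 5.2, $x_k^a=\nu(v+\xi)$ with $\xi=O(\eta)$. So Lemma 5.1 applies to $\Gamma=\Gamma(x_k^a,\nu)$. Let $d=\nabla\Phi(x_k^a,\nu)$. From (5.2),

$$d=P\xi+\nu\big(b_0+B\xi+\tfrac12T[\xi,\xi]\big)+O(\nu^2),$$

and therefore $d_R=O(\eta)$ and $d_N=O(\nu\eta)$. In particular $\|d\|\le\tau$, so (3.6) holds.

If $x_k^a$ satisfies (3.1) for the parameter $\nu$, then $x_{k+1}=x_k^a$. Otherwise, consider the Newton direction $p=-\Gamma^{-1}d$. By Lemma 5.1,

$$\|p\|=O(\nu\eta),\qquad-d^Tp=p^T\Gamma p\ge\tfrac14\sigma\|p\|^2,\qquad\|d\|^2\le\|\Gamma\|\,p^T\Gamma p .$$

The last two relations give $-d^Tp\ge\frac12(\sigma/\|\Gamma\|)^{1/2}\|d\|\|p\|$. As $\|\Gamma\|=O(1/\nu)$, the coefficient is at least a constant multiple of $\sqrt\nu$. So (3.2) holds.

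Near the origin, $\Gamma(\cdot,\nu)$ has a Lipschitz constant of order $1/\nu$. Hence

$$\Phi(x_k^a+p,\nu)-\Phi(x_k^a,\nu)-\beta_1d^Tp=-(\tfrac12-\beta_1)p^T\Gamma p+O(\eta\|p\|^2)\le0,$$

which is (3.3) with $\alpha=1$. Similarly,

$$\nabla\Phi(x_k^a+p,\nu)=O(\|p\|^2/\nu)=O(\eta\|p\|)=O(\nu\eta^2).\tag{5.6}$$

Thus

$$\nabla\Phi(x_k^a+p,\nu)^Tp\ge-O(\eta\|p\|^2)\ge-\tfrac14\beta_2\sigma\|p\|^2\ge\beta_2d^Tp,$$

which is (3.4). The unit step is therefore taken, and (5.6) shows that the new point satisfies (3.1).

In both cases $x_{k+1}=x_k^a+O(\mu_k^2)$, so (5.4) gives (5.5). Finally, $\|x_{k+1}\|^2\le\nu^2(\|v\|+C\eta)^2\le\delta\nu$. □

If $v\neq0$, we reduce $\eta_*$ once more, so that $C\eta_*\le\frac12\|v\|$. We can now state the main result.

**THEOREM 5.4.** *Suppose that* (A.1)–(A.4) *hold and that $\mu_k^2/\mu_{k+1}\le\eta_*$ for all large $k$, as is the case if $\mu_k^2/\mu_{k+1}\to0$. Then the whole sequence $\{x_k\}$ converges to $x^*$, which is a strict local minimizer of $F$ among the points of locally least violation. For all large $k$, an outer iteration takes at most two steps and* (5.5) *holds.*

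*If $\nabla F(x^*)\ne0$, the convergence is*

(i) *two-step Q-linear, if $\limsup\mu_{k+1}/\mu_k<1$ and $\mu_k^2/\mu_{k+1}\to0$;*

(ii) *two-step Q-superlinear, if $\mu_{k+1}/\mu_k\to0$;*

(iii) *two-step Q-quadratic, if $\mu_k^2/\mu_{k+1}$ is bounded away from zero.*

*If $\nabla F(x^*)=0$, the corresponding R-rates hold.*

*Proof.* By Theorem 4.3, there are arbitrarily large $k$ with $\|x_k\|^2\le\delta\mu_k$. Choose one beyond which $\eta_k\le\eta_*$ always holds. By induction, Theorem 5.3 applies at this and every later iteration.

Each such iteration evaluates the problem only at $x_k^a$ and possibly at one Newton iterate. Dividing (5.5) by $\mu_{k+1}$ gives

$$\|x_{k+1}/\mu_{k+1}-v\|\le C\eta_k .$$

So $x_k=O(\mu_k)$, which proves convergence and the R-rates. Lemma 4.1(iii) identifies the limit.

If $\nabla F(x^*)\ne0$, then $v\ne0$, and $\|x_k\|/\mu_k$ ultimately lies between $\frac12\|v\|$ and $\frac32\|v\|$. This gives (ii) and (iii). If $\eta_k\to0$, the ratio tends to $\|v\|$, which gives (i). □

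**COROLLARY 5.5.** *Suppose that* (A.1), (A.2) *and* (A.4) *hold, that $c(x^*)=0$, and that $\mu_k^2/\mu_{k+1}\to0$. Suppose also that a Lagrange multiplier exists, and that the second-order sufficiency condition holds at the multiplier $\hat\lambda$ nearest to $u$. Then, whatever the rank of $A(x^*)$, the conclusions of Theorem 5.4 hold and $\lambda_k=\hat\lambda+O(\mu_k)$.*

*Proof.* Lemma 4.2 gives (A.3). For large $k$, (4.12) gives

$$\lambda_k=u+A(x^*)(v+\xi_R)+O(\mu_k)=\hat\lambda+O(\mu_k).\qquad\square$$

*Remark.* The hypotheses of [13, Thm. 5.14] are a special case. They imply that $x^*$ is feasible, that $A(x^*)$ has full row rank, and that second-order sufficiency holds (see [12]). Then (A.4)(a) holds with $\mathcal M=c^{-1}(0)$. The proviso $\nabla F(x^*)\neq0$, which here means that $u$ is not a multiplier, is not stated in that theorem. However, the Q-rates there are deduced from an expansion like (5.5), which yields them only when $v\neq0$.

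The analysis in [13] rests on two estimates: the error is $O(\mu_k)$, and $\Gamma$ is uniformly positive definite. At minimizers of the violation, our assumptions describe exactly when these estimates hold.

**THEOREM 5.6.** *Suppose that* (A.1) *and* (A.2) *hold, that $x^*$ is a local minimizer of $\Psi$, and that $\mu_k^2/\mu_{k+1}\to0$. Then* (A.3) *and* (A.4) *both hold if and only if, along some subsequence, $x_k-x^*=O(\mu_k)$ and the eigenvalues of $\Gamma(x_k,\mu_k)$ have a positive lower bound.*

*Proof.* If (A.3) and (A.4) hold, both properties follow from Theorems 5.4 and 4.4 and Lemma 5.1.

Conversely, the first property implies (A.4)(d). Pass to a further subsequence on which $x_k/\mu_k$ converges, say to $w$. By (4.2) and (4.3), $\nabla\Phi(x_k,\mu_k)\to g_0+Pw$, and this limit is zero by (3.1). For $p\in\mathcal N$, the same expansions give

$$p^T\Gamma(x_k,\mu_k)p\to p^T(Q+T[w])p .$$

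The lower bound on the eigenvalues now gives (A.3). □

## 6. Comments

(i) Two small examples, both with $u=0$, illustrate the new cases.

First, minimize $x_1^2+x_2$ subject to $x_2=0$ and $x_2-x_1^2=0$. The rank of the Jacobian drops at the solution $x^*=0$. The multipliers form the line $\lambda_1+\lambda_2=-1$, and the reduced Hessian is $2-2\lambda_2$, so $(-2,1)$ is a critical multiplier. The reduced Hessian equals $3$ at $\hat\lambda=(-\frac12,-\frac12)$. As the data are analytic, Corollary 5.5 applies to every run that has $x^*$ as a limit point and has $\eta_k\to0$.

Second, minimize $x_1$ subject to $\|x\|^2=1$ and $\|x\|^2=3$ in $R^2$. Here $\Psi=(\|x\|^2-2)^2+1$ is minimized on a whole circle. At $x^*=(-\sqrt2,0)$ we find that $P=\mathrm{diag}(16,0)$ and $v=(-\frac1{16},0)$, and that $B$ equals $1/\sqrt2$ on $\mathcal N$. Theorem 5.4 applies, although the constraints are inconsistent and $\|\lambda_k\|\to\infty$.

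(ii) The definiteness condition in (A.3) cannot be dropped. Take $n=t=1$, $f=-x^2$, $c=x^2$ and $u=0$, so that $x^*=0$ is the only feasible point and $\bar G(x^*,\hat\lambda)=-2$. Let $\beta_2\ge8/27$ and $\varepsilon\mu_0\le1$, and start at a point $x\ge\sqrt{\mu_0}$.

Suppose that $x>0$ and $s=x^2/\mu\ge1$. Step 3 multiplies $x$ by $(1+\theta)s/(3s-1)$, and a Newton step multiplies it by $2s/(3s-1)$. Both factors lie in $[\frac13,1]$. The identity $4s^3-(3s-1)^2=(s-1)^2(4s-1)$, together with $(1+\theta)^2\ge4\theta$, shows that $s\ge1$ is preserved.

The unit Newton step satisfies (3.3), because $\Phi''$ is increasing for $x>0$. It satisfies (3.4), because it multiplies $\Phi'$ by

$$\frac{2s(s-1)(4s-1)}{(3s-1)^3}\le\frac8{27}.$$

Each step therefore reduces the error by a factor of at most three, however the parameters $\mu_k$ are chosen.

(iii) Let $h$ be a function that is bounded below and has locally Lipschitz third derivatives. Take $t=1$, $u=0$ and $c=\sqrt{2(h-m)}$, where $m<\inf h$. Then (1.3) is the problem of minimizing $f$ over the minimizers of $h$. Under its assumptions, Theorem 5.4 therefore gives a two-step superlinear method for this nonconvex bilevel problem.

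Regularized Newton methods can converge superlinearly to *some* point of a Morse–Bott manifold of minimizers of $h$ [17], but they do not select the point by means of $f$. The curvature $Q+T[v]$ that governs the selection involves third derivatives of $h$. The algorithm never evaluates these. By (5.3), they are supplied by the displacement $\mu v$ of the iterates from the solution.

(iv) The result has some limits. On feasible problems, the order per step is lower than that of the primal-dual methods in [3], [15], [18] when their hypotheses hold; the gain in that case lies in the hypotheses. The constant $\eta_*$ depends on the problem, but the rule $\mu_{k+1}=\mu_k^2\log(1/\mu_k)$ with $\mu_0<1$ meets our requirement without any knowledge of it. We have not shown that (A.4) can be omitted for general smooth data. Finally, the analysis is in exact arithmetic. At an infeasible limit, $\lambda_k$ grows like $1/\mu_k$, and the effect of rounding errors would need a separate study.
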